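# Small Decentralized Supervisors for Multilevel Coordination Control: A Nearly Tight Trade-off between Memory and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the size of local supervisors in multilevel coordination control. They are built from natural projections and, without the observer property, can be exponentially larger than the specification. We show that any positive rate of additional communication removes the exponential blow-up. Fix an alphabet and a hierarchy of coordinators, and let agents control the controllable events they observe. Consider a controllable prefix-closed language that is decomposable along the hierarchy and has a generator with $N$ states. For every $0<\rho\le1$, it is achieved by supervisors with $O((\log N)^2/\rho)$ bits of memory that broadcast, besides the coordinator events, at most $\rho$ bits per event. We then prove that the exponent 2 is optimal, already for two agents and small constant rates. Finally, we show that the upper bound fails if decomposability is weakened to coobservability.

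## I. Introduction

Decentralized supervisory control [21] divides a control task among agents that each observe a part of the plant. A specification can be achieved if and only if it is controllable and coobservable, and communication between supervisors has mostly been studied as a means of restoring coobservability, cf. [4] and [20]. These conditions do not bound the size of the supervisors, which can be exponential even for a single agent [23].

Coordination control [15] and its multilevel version [14] work with conditional decomposability. Agents are organized into nested groups, and each group shares the events of its coordinator. Komenda and Masopust [11], [12] have applied coordination control to large automata without a product structure, with the aim of reducing complexity. Their supervisors are computed from projections. To keep the projections small, they extend the coordinator alphabets until the observer property [24], [25] holds. Every occurrence of an added event must then be communicated, which works against the purpose of the hierarchy.

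Two extremes are thus available for a decomposable specification with $N$ states. Without further communication, supervisors with at most $2^N$ states suffice. If all events are communicated, $N$ states suffice. Distribution by asynchronous automata [27] is close to the second extreme. The recent construction of Lehaut, Muscholl, and Piterman [17] needs only $O(N^2)$ local states on tree-like architectures, but the participants of every shared event read each other's states. Trade-offs between space and communication have been studied in complexity theory [16], but we know of no result between the two extremes for supervisors.

In this paper we determine this trade-off almost exactly. We consider prefix-closed languages, assume that every event is observed by some agent, and allow reliable instantaneous broadcasts in addition to the coordinator events. For a fixed alphabet and hierarchy, $\rho$ additional bits per event reduce the supervisors of every decomposable language to $N^{O((\log N)/\rho)}$ states (Theorem 10). No observer property is needed, and the exponent of $\log N$ does not depend on the number of levels. Conversely, for every $\delta>0$, two agents may need $N^{(\log N)^{1-\delta}/\rho}$ states, in a range of rates that includes all sufficiently small constants (Theorem 17). For languages that are only coobservable, $2^{\Omega(\sqrt N)}$ states may be needed at a positive constant rate (Theorem 14). Thus decomposability, used in [11] as a sufficient condition for coobservability, has a benefit that coobservability does not have.

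The main step is a protocol that reconstructs the global state from the local observations with $O((\log N)^2)$ bits, independently of the length of the observed word. Its closest predecessors are the two-party protocols of Aho, Ullman, and Yannakakis [2], Yannakakis [26], and Lovász and Saks [19]. They need the inputs of the parties to vary independently, which is not the case when groups share observations hidden from other groups. We deal with this by combining containers, an idea going back to [9], with multiplicative weights [18] that are passed between the levels. The main lower bound adapts the functions of Ambainis, Kokainis, and Kothari [3] and uses the lifting theorem of [6].

## II. Basic results of multilevel coordination control

We use the standard notation of supervisory control [5]. Logarithms are binary, $\varepsilon$ is the empty word, and plants and specifications are nonempty and prefix-closed.

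A *generator* is a quadruple $G=(Q,A,f,q_0)$ with a finite state set $Q$, an alphabet $A$, a partial transition function $f$, and an initial state $q_0$. For $q\in Q$, let $L(q)$ be the set of words $s$ for which $f(q,s)$ is defined. The generated language is $L(q_0)$. A language $K\subseteq L$ is *controllable* with respect to $L$ and the uncontrollable events $A_u$ if $KA_u\cap L\subseteq K$. For an alphabet $B_v\subseteq A$, the *projection* $P_v$ erases all events outside $B_v$. The synchronous product of languages $K_i\subseteq B_i^*$ is $\|_iK_i=\bigcap_iP_i^{-1}(K_i)$.

**Definition 1 (Hierarchy).** A *hierarchy* is a rooted tree whose leaves are the agents $1,\dots,n$, $n\ge2$, and whose inner nodes have at least two children, together with an alphabet $B_v$ for every node $v$. We require that $A=\bigcup_{i=1}^nB_i$, and that $B_i\cap B_j=B_v$ whenever $v$ is the lowest common ancestor of distinct leaves $i$ and $j$. A language $K$ is *decomposable* along the hierarchy if $K=\|_{i=1}^nP_i(K)$. ◁

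Agent $i$ observes $B_i$, and the inner nodes are the coordinators. The alphabet of a node is included in the alphabets of its children. We denote the root by $o$, the height by $d$, and the maximal number of children by $\Delta$. Every product of languages over the alphabets $B_i$ is decomposable.

**Remark 2.** The two-level architecture of [11] has groups $I_j$ and coordinator alphabets $A_k\subseteq A_{k_j}\subseteq A_k\cup\bigcup_{i\in I_j}A_i$. Label the root by $A_k$, the node of group $I_j$ by $A_{k_j}$, and agent $i\in I_j$ by $A_i\cup A_{k_j}$, and omit nodes with a single child. The result is a hierarchy, and every two-level conditionally decomposable language is decomposable along it. ◁

Until the end of Section III, $K$ is decomposable and $G$ is its minimal generator, with $N\ge2$ states. For a state $q$ and an integer $T$, let
$$S(q,T)=\{s\in L(q)\mid |P_i(s)|\le T\text{ for }i=1,\dots,n\}.$$

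**Lemma 3.** Every language $L(q)$ is decomposable. Moreover, let $v$ be an inner node and $s\in S(q,T)$. For each child $c$ of $v$, let $s^c\in S(q,T)$ satisfy $P_v(s^c)=P_v(s)$. Then there is $t\in S(q,T)$ with $P_i(t)=P_i(s^c)$ for every child $c$ and every leaf $i$ in the subtree of $c$.

*Proof.* Let $q=f(q_0,s_0)$. If $P_i(t)\in P_i(L(q))$ for all $i$, then $P_i(s_0t)\in P_i(K)$ for all $i$. Hence $s_0t\in K$ and $t\in L(q)$, which proves the first claim.

For the second claim, put $x_u=P_u(s^c)$ for nodes $u$ in the subtree of a child $c$ of $v$, and $x_u=P_u(s)$ for all other nodes. Then $x_p=P_p(x_u)$ whenever $p$ is the parent of $u$.

We construct, bottom-up, a word $t_p$ over the union of the leaf alphabets below $p$ that projects to $x_u$ for all $u$ in the subtree of $p$. For a leaf, $t_p=x_p$. For an inner node $p$, the words of its children all project to $x_p$, and their alphabets pairwise intersect in $B_p$. We obtain $t_p$ by inserting before, between, and after the letters of $x_p$ the corresponding factors of the children's words. The word $t=t_o$ satisfies the length bounds and belongs to $L(q)$ by the first claim. ∎

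Order the states by $z\le z'$ if $L(z)\subseteq L(z')$. This is a partial order because $G$ is minimal. The set ${\downarrow}z=\{z'\mid z'\le z\}$ is called an *ideal*. For a fixed $q$ and $s\in L(q)$, define
$$X_i(s)=\bigcup\{{\downarrow}f(q,t)\mid t\in L(q),\ P_i(t)=P_i(s)\}.$$
This is the downward closure of the state estimate of agent $i$. For a node $v$, let $X_v(s)$ be the intersection of the sets $X_i(s)$ over the leaves in the subtree of $v$.

**Lemma 4.** For every $s\in L(q)$, we have $X_o(s)={\downarrow}f(q,s)$.

*Proof.* The inclusion $\supseteq$ follows by taking $t=s$. Let $z\in X_o(s)$ and $y\in L(z)$. For each $i$, there is $t_i$ with $P_i(t_i)=P_i(s)$ and $t_iy\in L(q)$. Thus $P_i(sy)\in P_i(L(q))$ for all $i$, and $sy\in L(q)$ by Lemma 3. Hence $z\le f(q,s)$. ∎

## III. Constructive results for state reconstruction

In this section $q$ and $T$ are known to all agents, $s\in S(q,T)$, and agent $i$ knows $P_i(s)$. The agents want to find $f(q,s)$ or, equivalently, the set $X^*=X_o(s)$. Broadcasting the sets $X_i(s)$ would take $N$ bits each. We will use that their intersection has only $N$ possible values.

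An object is *known at* a node $v$ if it is a function of $q$, $T$, $P_v(s)$, and the bits broadcast so far. It is then known at all descendants of $v$, and a fixed leaf in the subtree of $v$ speaks for $v$. All choices below are made by fixed rules, so agents with the same data make the same choice.

For a node $v$ and a child $c$ of $v$, put
$$\mathcal X_v=\{X_v(t)\mid t\in S(q,T),\ P_v(t)=P_v(s)\},$$
$$\mathcal X_c^+=\{X_c(t)\mid t\in S(q,T),\ P_v(t)=P_v(s)\}.$$
Both families are known at $v$. Clearly, $X_v(s)\in\mathcal X_v$, $\mathcal X_c\subseteq\mathcal X_c^+$, and $\mathcal X_i=\{X_i(s)\}$ for a leaf $i$. By Lemma 4, all members of $\mathcal X_o$ are ideals. By Lemma 3, every inner node $v$ satisfies
$$\mathcal X_v=\Big\{\bigcap_cX^c\ \Big|\ X^c\in\mathcal X_c^+\text{ for every child }c\text{ of }v\Big\}.\tag{1}$$

Enumerate $Q$ so that $z$ comes before $z'$ whenever $z'<z$. The word "first" refers to this enumeration. For $\Lambda\subseteq Q$, sets $(C_z)_{z\in\Lambda}$ are *containers* for a family $\mathcal X$ if $X\subseteq C_z$ whenever $X\in\mathcal X$ and $z$ is the first state of $\Lambda\cap X$.

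The following lemma passes small containers from a coordinator to its children.

**Lemma 5.** Let $v$ be an inner node, $\mu$ a probability measure on $Q$, and $(C_z)_{z\in\Lambda}$ containers for $\mathcal X_v$ of measure at most $1-\sigma$. From these data and the families $\mathcal X_c^+$, one can construct a partition of $\Lambda$ into possibly empty sets $\Lambda_c$, one for each child $c$, and containers $(C'_z)_{z\in\Lambda_c}$ for $\mathcal X_c^+$ of measure at most $1-\sigma/\Delta$.

*Proof.* We distribute the states of $\Lambda$ in their order. When $z$ is considered, let $C_z^c$ be the union of those members of $\mathcal X_c^+$ that contain $z$ and no state already put into $\Lambda_c$.

We claim that $\bigcap_cC_z^c\subseteq C_z$. Let $z'$ belong to the intersection. For each $c$, take $X^c\in\mathcal X_c^+$ that contains $z$ and $z'$ and no earlier state of $\Lambda_c$. By (1), $X=\bigcap_cX^c$ belongs to $\mathcal X_v$, and $z$ is the first state of $\Lambda\cap X$. Hence $z'\in X\subseteq C_z$.

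The complements of the sets $C_z^c$ therefore cover a set of measure at least $\sigma$. Some child $c$ satisfies $\mu(C_z^c)\le1-\sigma/\Delta$. We put $z$ into $\Lambda_c$ and set $C'_z=C_z^c$. These sets are containers for $\mathcal X_c^+$ by their definition. ∎

The protocol maintains a set $F\subseteq X^*$, determined by the broadcast bits, and for each node $v$ a weight function $w_v:Q\to[0,\infty)$ known at $v$. The invariant is
$$\prod_vw_v(z)=\begin{cases}1&\text{if }z\in X^*\setminus F,\\0&\text{otherwise.}\end{cases}\tag{2}$$
Initially $F=\emptyset$, the weight function of a leaf $i$ is the indicator of $X_i(s)$, and inner nodes have all weights equal to one. Let $W_v=\sum_zw_v(z)$ and $\Phi=\prod_vW_v$. As long as $F\ne X^*$, the invariant gives $\Phi\ge1$, and the probability measures $\mu_v=w_v/W_v$ are defined.

We use two moves, both of which preserve (2).

- A *confirmation* is a set $F'\subseteq X^*$ with $\mu_o(F')\ge1/2$. We add $F'$ to $F$ and set $w_o$ to zero on $F'$. This at least halves $\Phi$.
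- A *transfer with margin $\sigma$* consists of a node $u$, a proper descendant $v$ of $u$, and a set $C$ with $\mu_u(C)\le1-\sigma$ and $\mu_v(C)\ge1-\sigma/4$. Outside $C$, we halve $w_u$ and double $w_v$. This multiplies $\Phi$ by at most $(1-\sigma/2)(1+\sigma/4)\le1-\sigma/4$.

Put $\theta=1/(2n(d+1))$ and $\sigma_0=\theta(4\Delta)^{-d}$. The key fact is that a move can always be found with short messages.

**Lemma 6.** There is a rule by which every node broadcasts $2\lceil\log N\rceil+2$ bits such that, if $F\ne X^*$, the messages specify a confirmation or a transfer with margin at least $\sigma_0$. In the latter case, $C$ becomes known at $u$. If $F=X^*$, the rule leaves $F$ unchanged.

*Proof.* Assume first that $F\ne X^*$. Steps 1–3 need no communication, because each node uses only data known at itself or at its ancestors.

*Step 1: contexts.* A *context* for $v$ is a set $Y\subseteq Q$ such that $Y\cap X$ is an ideal for all $X\in\mathcal X_v$. The root receives the context $Q$. Let $\theta_v=(j+1)\theta$ for a node $v$ of depth $j$.

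A node $v$ that has received a context $Y$ is *heavy* if there is $X\in\mathcal X_v$ with $\mu_o(Y\cap X)\ge1-\theta_v$. In this case it chooses such an $X$ and defines $z_v$ by $Y\cap X={\downarrow}z_v$. If $v$ is an inner node, it writes $X=\bigcap_cX^c$ as in (1), and each child $c$ receives
$$Y_c=Y\cap\bigcap_{c'\ne c}X^{c'}.$$
By (1) and $\mathcal X_c\subseteq\mathcal X_c^+$, this is a context for $c$. It includes ${\downarrow}z_v$.

*Step 2: tasks.* A *task* for $v$ consists of a node $u$, which is $v$ or an ancestor of $v$, a margin $\sigma>0$, and containers $(C_z)_{z\in\Lambda}$ for $\mathcal X_v$ with $\mu_u(C_z)\le1-\sigma$. The task is *hit* if $\Lambda\cap X_v(s)\ne\emptyset$.

A node $v$ that has a context $Y$ but is not heavy receives a task with $u=o$ and $\sigma=\theta$, as follows. Let $\Lambda$ be the set of states $z$ such that ${\downarrow}z=Y\cap X$ for some $X\in\mathcal X_v$. Put $C_z={\downarrow}z$ if $v$ is the root, and
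$$C_z={\downarrow}z\ \cup\ (Q\setminus{\downarrow}z_p)$$
if $v$ has the parent $p$.

We check that this is a task. If $Y\cap X={\downarrow}z$, then $z$ is the first state of $\Lambda\cap X$, because $\Lambda\subseteq Y$. Also $X\subseteq C_z$, because $Y=Q$ for the root and ${\downarrow}z_p\subseteq Y$ otherwise. Since $v$ is not heavy, $\mu_o({\downarrow}z)<1-\theta_v$. For the root this is the required bound. For the other nodes it gives $\mu_o(C_z)<1-\theta_v+\theta_p=1-\theta$. Taking $X=X_v(s)$ shows that the task is hit.

*Step 3: offers.* Let $v$ have a task. If $\mu_v(C_z)\ge1-\sigma/4$ for some $z\in\Lambda$, then $u\ne v$, and $v$ *offers* the transfer $(u,v,C_z)$. Otherwise, if $v$ is an inner node, it applies Lemma 5 with $\mu_v$ and $\sigma/4$. Each child of $v$ thereby receives a task with $u=v$ and margin $\sigma/(4\Delta)$. The margin is divided at most $d$ times, so all margins are at least $\sigma_0$.

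A task that is hit leads to an offer. Indeed, if $v$ is a leaf, then $X_v(s)$ lies in one of the containers. Since $\mu_v$ is supported on $X_v(s)$, the leaf makes an offer. If $v$ is an inner node that makes no offer, then a state of $\Lambda\cap X_v(s)$ belongs to some $\Lambda_c$ and to $X_c(s)$. The task of $c$ is then hit, and we continue downwards.

*Step 4: messages.* A heavy leaf $i$ broadcasts $z_i$. A node with an offer broadcasts $(z,z_p)$ if its task comes from Step 2, and $z$ if it comes from Step 3. In both cases $C_z$ becomes known at $u$. Two bits distinguish these three kinds of message from the empty one, and messages are padded to the same length.

If there is an offer, the offer of the least node in a fixed order of the nodes is executed. If there is none, then every node with a context is heavy, and hence all nodes are heavy. In this case ${\downarrow}z_i\subseteq X_i(s)$ and $\mu_o({\downarrow}z_i)\ge1-1/(2n)$ for every leaf $i$. Thus $F'=\bigcap_i{\downarrow}z_i$ is a confirmation.

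If $F=X^*$, we use the same rule, except that a node that would need an undefined measure sends the empty message. A confirmation is executed only if all leaves report that they are heavy. Then still $F'\subseteq X^*$, so $F$ does not change. ∎

**Theorem 7.** For every $q$ and $T$, there is a deterministic broadcast protocol with a fixed order of speakers whose transcript determines $f(q,s)$ for all $s\in S(q,T)$. Its length $\Gamma$ does not depend on $q$, $T$, or $s$, and
$$\Gamma=O\big(n^3d(4\Delta)^d(\log N)^2\big).$$

*Proof.* The tree has fewer than $2n$ nodes, so initially $\Phi\le N^{2n}$. Apply Lemma 6 for $R=\lceil8n\ln N/\sigma_0\rceil+1$ rounds. If $F\ne X^*$ at the end, then a move was made in each round, and
$$1\le\Phi\le N^{2n}(1-\sigma_0/4)^R<1,$$
a contradiction. Hence $F=X^*$, whose greatest element is $f(q,s)$ by Lemma 4. Each round takes $O(n\log N)$ bits. ∎

## IV. Decentralized supervisory control with communication of small rate

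We now use the protocol to let the supervisors forget their old observations.

### A. Decentralized control problem with messages

**Definition 8 (Network).** A *network* consists of one finite deterministic automaton for each agent. The automaton of agent $i$ reads the events of $B_i$ and messages $(j,\beta)$, where $j$ is an agent and $\beta$ a bit. Its state determines which events of $B_i$ it enables, whether it requests to send, and which bit it would send.

After an event, the agents observing it make a transition. Then, as long as there is a request, the requesting agent with the least index broadcasts its bit and all agents read the message. This exchange must terminate along the words of $K$.

The network *achieves* $K$ in a plant $L\supseteq K$ if, for all $s\in K$ and $sa\in L$, we have $sa\in K$ exactly when all agents observing $a$ enable it after $s$. Its *memory* is the logarithm of the largest number of states of its automata. It has *rate at most $\rho$* if it broadcasts at most $\rho|s|+o(|s|)$ bits during the words $s\in K$. ◁

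As in [11], we assume that an agent can disable the controllable events it observes. If $K$ is controllable with respect to $L$, a network achieving $K$ never disables an uncontrollable event of the plant. It is then an admissible conjunctive decentralized supervisor with closed-loop language $K$. The coordinator events belong to the given alphabets $B_i$ and are not counted in the rate.

**Problem 9.** Given a decomposable language with an $N$-state generator and a rate $\rho>0$, how much memory does a network of rate at most $\rho$ need to achieve it? ◁

### B. Construction of small supervisors

**Theorem 10.** Let $K\subseteq A^*$, $|A|\ge2$, be prefix-closed and decomposable along a hierarchy, and let its minimal generator have $N\ge2$ states. For every $0<\rho\le1$, there is a network that achieves $K$ in every plant $L\supseteq K$, broadcasts at most $\rho|s|$ bits during each $s\in K$, and has memory
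$$O\Big(n^3d(4\Delta)^d\log|A|\cdot\frac{(\log N)^2}{\rho}\Big).$$
At most two bits are broadcast after any event. For a fixed alphabet and hierarchy, the automata have $N^{O((\log N)/\rho)}$ states and can be constructed in time $N^{O((\log N)/\rho)}$.

*Proof.* Take $\Gamma$ from Theorem 7, and put $\tau=\lceil2/\rho\rceil$ and $T=(\Gamma+n)\tau$. Assign each event to one agent that observes it. Every agent counts its assigned events and, at each multiple of $\tau$, broadcasts a bit called a *tick*. Each tick is followed by exactly one more bit, its *answer*. Hence at most $2|s|/\tau\le\rho|s|$ bits are sent during $s$.

Divide the run into *epochs*, each ending with its $\Gamma$-th answer. An agent that ticks $j$ times in an epoch has fewer than $(j+1)\tau$ assigned events in it. Thus an epoch contains at most $T$ events.

Write the word generated so far as $s=s_0s_1s_2$, where $s_2$ belongs to the current epoch and $s_1$ is the previous epoch. In the first epoch, $s_0=s_1=\varepsilon$. Agent $i$ stores
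$$q=f(q_0,s_0),\qquad x=P_i(s_1),\qquad y=P_i(s_2).$$
It also stores the answers of the current epoch, its counter modulo $\tau$, and whether a tick or an answer is due.

The $j$-th answer of the epoch is the $j$-th bit of the protocol of Theorem 7 for the word $s_1\in S(q,T)$. Its speaker computes it from $q$, $x$, and the previous answers. At the end of the epoch all agents know $f(q,s_1)$. They replace $(q,x,y)$ by $(f(q,s_1),y,\varepsilon)$ and delete the answers.

Agent $i$ enables $a\in B_i$ if and only if $xya\in P_i(L(q))$. If $sa\in K$, then $s_1s_2a\in L(q)$, and all agents observing $a$ enable it. Conversely, suppose that they all enable it. Then $P_i(s_1s_2a)\in P_i(L(q))$ for these agents. The same holds for the other agents, because $s_1s_2\in L(q)$. Lemma 3 gives $s_1s_2a\in L(q)$, that is, $sa\in K$.

The memory is $O(\log N+T\log|A|+\Gamma+\log\tau)=O(\Gamma\log|A|/\rho)$. The order on $Q$, each set $X_i(t)$, and each control decision can be computed in polynomial time. The families of Section III are obtained by enumerating the at most $(|A|+1)^{nT}$ words of $S(q,T)$. This gives the bound on the time. ∎

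The closed loop is exactly $K$, so the theorem can be applied directly to the centralized optimum.

**Corollary 11.** Fix an alphabet and a hierarchy, and let the plant and the specification have generators with $N_1$ and $N_2$ states, $N_1N_2\ge2$. If the supremal controllable sublanguage is nonempty and decomposable along the hierarchy, then for every $0<\rho\le1$ it is achieved at rate at most $\rho$ with memory $O((\log N_1N_2)^2/\rho)$.

*Proof.* The supremal controllable sublanguage has a generator with at most $N_1N_2$ states [5]. If one state suffices, constant decisions achieve it. Otherwise Theorem 10 applies. ∎

Decomposability can always be enforced by extending the coordinator alphabets, cf. [13], although the supremal sublanguage may need a larger extension than the specification. No further extension for the observer property or output control consistency is required.

**Remark 12.** Suppose that the plant is decomposable and that supervisors without messages disable only events they observe. Their closed loop is a product of languages over the alphabets $B_i$, so it is decomposable. For such plants, Theorem 10 covers every regular behavior that these supervisors can achieve, with $N$ the size of its minimal generator. ◁

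### C. Example

We show that messages cannot be dispensed with. Let $B_1=\{c_0,c_1,\#,e\}$ and $B_2=\{c_0,c_1,\#,b\}$. The plant is the prefix closure of $\{c_0,c_1\}^*\,b\,\{c_0,c_1\}^m\,\#\,e$, and only $e$ is controllable. The specification $K$ allows $e$ exactly when the letter following $b$ is $c_1$. It has a generator with $2m+4$ states.

The language $K$ is decomposable. Its factor over $B_2$ prescribes the positions of $b$ and $\#$. Its factor over $B_1$ allows a single $e$ after $\#$ if the $m$-th letter before $\#$ is $c_1$.

Without messages, agent 1 must distinguish all words of $\{c_0,c_1\}^m$, by the classical argument for the $m$-th letter from the end. If two of them differ at position $j$, append $j-1$ letters and $\#$, and let $b$ occur just before position $j$. Both resulting words are in $K$, and $e$ is legal after exactly one of them. Hence $2^m$ states are needed. If agent 2 sends one bit when $b$ occurs, $O(m)$ states suffice. ◁

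## V. Lower bounds for communicating supervisors

In the example a single bit was enough. We now show that in general Theorem 10 cannot be substantially improved. Throughout this section there are two agents, with
$$B_o=\{c_0,c_1,e\},\qquad B_1=B_o\cup\{a_0,a_1\},\qquad B_2=B_o\cup\{b_0,b_1\},$$
and only $e$ is controllable.

### A. From networks to two-party protocols

Let $1\le J\le H$. A *frame* with data $(x,y)\in\{0,1\}^H\times\{0,1\}^H$ and question $\zeta\in\{0,1\}^J$ consists of three parts:

1. for $t=1,\dots,H$, the events $a_{x_t}$ and $b_{y_t}$ in either order, followed by $c_0$;
2. the word $c_{\zeta_1}\cdots c_{\zeta_J}$;
3. a closing event, $c_0$ or $e$.

For a set $\mathcal D$ of data pairs, the plant $L_{\mathcal D}$ consists of the prefixes of concatenations of frames with data in $\mathcal D$.

Assign to each question a rectangle $\mathcal A_\zeta\times\mathcal B_\zeta$ of data pairs. The corresponding *frame specification* $K\subseteq L_{\mathcal D}$ allows the closing event $e$ exactly when $(x,y)\in\mathcal A_\zeta\times\mathcal B_\zeta$, and imposes no other restriction. It is controllable. It is also coobservable, because agent 1 can disable $e$ when $x\notin\mathcal A_\zeta$, and agent 2 when $y\notin\mathcal B_\zeta$. If $\mathcal D$ contains all pairs, then $K$ is decomposable: it is the product of the two languages that prescribe the local format and these local conditions.

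**Lemma 13.** There is a constant $\gamma\ge1$ with the following property. Let a network achieve a frame specification in $L_{\mathcal D}$ at rate at most $\rho$, where $1/H\le\rho\le1/2$. Then there are a concatenation $s_0\in K$ of frames and a deterministic two-party protocol of a fixed length at most $\gamma\rho H\log(1/\rho)$, in which Alice holds $x$ and Bob holds $y$. For $(x,y)\in\mathcal D$, Alice learns the state of agent 1, and Bob that of agent 2, after $s_0$ and the first part of a frame with these data, in which each $a_{x_t}$ precedes $b_{y_t}$.

*Proof.* There is $s_0$ after which no such first part causes more than $6\rho H$ messages. Otherwise we could keep appending frames, closed by $c_0$, that have at most $5H$ events and cause more than $6\rho H$ messages each. This would contradict the rate.

Divide the $3H$ events of the first part into blocks of at most $\lceil1/\rho\rceil$ events, using at most $3\rho H+1$ blocks. Each party simulates its automaton from the current position to the end of the block, assuming that no message is sent. It reports the first position at which the automaton requests to send, together with the bit, or reports that there is none.

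If neither has a request, the block is finished. Otherwise the earlier request, with ties resolved for agent 1, is the actual next message. Both parties process it and resume from that position.

Each exchange of reports takes $O(\log(1/\rho))$ bits, and at most $6\rho H+3\rho H+1\le10\rho H$ exchanges are needed. On all inputs, we cut off or pad the protocol to $\lfloor10\rho H\rfloor$ exchanges. ∎

The pair of states after the first part determines all later decisions. In particular, it determines for which questions $e$ is legal.

### B. Coobservability is not sufficient

**Theorem 14.** There is $\rho_1>0$ such that, for infinitely many $N$, some plant and some controllable and coobservable specification have generators with at most $N$ states, but every network of rate at most $\rho_1$ achieving the specification in this plant has memory $\Omega(\sqrt N)$.

*Proof.* Let $H=2^J$ and identify questions with positions of the data. Let $\mathcal D$ consist of the pairs with at most one position $t$ such that $x_t=y_t=1$. Put $\mathcal A_\zeta=\{x\mid x_\zeta=1\}$ and $\mathcal B_\zeta=\{y\mid y_\zeta=1\}$. Generators for the plant and the specification store the position in the frame, the common position if there is one, and a bounded number of bits. They have $O(H^2)$ states.

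Suppose that a network has rate at most $\rho_1$ and memory at most $H/2$. After the protocol of Lemma 13, Alice sends the state of agent 1, and Bob announces whether some question makes $e$ legal. This distinguishes disjoint pairs from pairs with exactly one common position, using at most $\gamma\rho_1H\log(1/\rho_1)+H/2+1$ bits.

By [8], a rectangle without a pair of the second kind contains at most $2^H$ of the $3^H$ disjoint pairs. The protocol thus needs at least $H\log(3/2)>0.58H$ bits. This is a contradiction for a sufficiently small constant $\rho_1$ and large $H$. ∎

### C. Optimality of the exponent

For a Boolean function $g$, let $M(g)$ be its number of variables and $D(g)$ its decision-tree depth. A *certificate* is a partial assignment that forces the value of $g$. Let $C_\beta(g)$ be the least $j$ such that every input of value $\beta$ agrees with a certificate of size at most $j$. Let $U_\beta(g)$ be the least $j$ such that $g^{-1}(\beta)$ can be partitioned into subcubes, each fixing at most $j$ variables. We write $C$ and $U$ for the maxima over $\beta\in\{0,1\}$, so that $C\le U$. In a composition $g\circ g'$, the copies of $g'$ have disjoint variables.

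We need three known facts.

- **Composition** [22]. We have $D(g\circ g')=D(g)D(g')$.
- **Lifting** [6, Theorem 1.2, for the inner product]. There is a constant $\gamma_0$ with the following property. Suppose that a search problem on $M$ bits needs decision trees of depth $D$, and let $b\ge\gamma_0\log M$. Replace each input bit by the inner product modulo 2 of $b$ bits of Alice and $b$ bits of Bob. The resulting problem needs $\Omega(Db)$ bits of deterministic communication.
- **Resilient maps**, cf. [7]. For every $r\ge1$, there is a linear map $E_r:\{0,1\}^{4r}\to\{0,1\}^r$ that remains surjective when at most $0.4r$ input bits are fixed arbitrarily. Any generator matrix of a linear code of length $4r$, dimension $r$, and distance greater than $0.4r$ gives such a map. These codes exist by the Gilbert–Varshamov bound.

The *address* of $4r$ inputs $z^1,\dots,z^{4r}$ of $g$ is $E_r(g(z^1),\dots,g(z^{4r}))$.

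**Lemma 15.** Queries to $z^1,\dots,z^{4r}$ can be answered so that, after fewer than $0.4rD(g)$ queries, every address is still possible.

*Proof.* Answer the queries to each input by an optimal adversary for $g$, so that its value remains open until it has received $D(g)$ queries. Fewer than $0.4r$ inputs receive so many. The other values can be chosen independently, and $E_r$ remains surjective. ∎

The next lemma follows the iterated construction of [3], which is based on the cheat sheets of [1]. Their functions have many more variables than their depth, which would only give lower bounds for rates tending to zero. We use fewer cells and protect them by resilient maps, so that the depth stays linear in the number of variables. The notation $\tilde O$ hides powers of $\log\nu$.

**Lemma 16.** For every fixed $k\ge0$ and all sufficiently large $\nu$, there is a Boolean function $g_k$ with
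$$\nu^{2k+1}\le M(g_k)=\tilde O(\nu^{2k+1}),\qquad D(g_k)=\Omega(M(g_k)),$$
$$C_0(g_k)=\tilde O(\nu^k),\qquad U(g_k)=\tilde O(\nu^{k+1}).$$

*Proof.* We first define an operation $g\mapsto g^*$. Let $g$ be nonconstant with $M$ variables. A list of $C(g)$ positions with their values, repetitions allowed, takes $\omega=C(g)(\lceil\log M\rceil+1)$ bits. Assume that $\omega\le M$, and let $r\ge1$ be least with $2^r\omega\ge M$. Then $2^r\omega\le2M$.

An input of $g^*$ consists of $4r$ inputs $z^j$ of $g$ and of $2^r$ cells with $16r\omega$ bits each. The *content* of a cell is its image under $E_{4r\omega}$, read as $4r$ lists. The value of $g^*$ is 1 exactly when, in the cell at the address of $z^1,\dots,z^{4r}$, the $j$-th list is a certificate that agrees with $z^j$, for every $j$. We have $4rM\le M(g^*)\le36rM$.

We claim that $D(g^*)\ge0.4rD(g)$. Answer queries to the inputs $z^j$ as in Lemma 15, and queries to the cells arbitrarily. After fewer than $0.4rD(g)\le0.4r2^r\omega$ queries, some cell has received fewer than $0.4r\omega$ of them. Its address is still possible, and it can still have any content. Complete the inputs $z^j$ so that they have this address. Correct certificates in the cell now give the value 1, and a list with a wrong bit gives the value 0. This proves the claim. Thus the ratio $D/M$ decreases by a factor of at most 90.

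Next,
$$C(g^*),\ U_1(g^*)=O(C(g)\log^2M),\qquad U_0(g^*)=O(U(g)\log^2M).\tag{3}$$
For $U_1$, consider a cell and a setting of its bits whose content consists of certificates that force the address of this very cell. Fix these bits and the listed input bits. The resulting subcubes consist of inputs of value 1, and each such input lies in exactly one of them.

For $C$, fix a certificate of each $z^j$, the addressed cell, and the input bits at the positions listed in it. For $U_0$, do the same with the subcube containing $z^j$ in a partition witnessing $U(g)$, instead of an arbitrary certificate. This partitions all inputs into subcubes on which $g^*$ is constant. Since $r=O(\log M)$, we obtain (3).

Now let $g_0=\mathrm{AND}_\nu$, which satisfies the lemma. For the induction step, put
$$g=\mathrm{OR}_\nu\circ g_k,\qquad g_{k+1}=\mathrm{AND}_\nu\circ g^*.$$
Then $C(g)\le\max\{\nu C_0(g_k),U(g_k)\}=\tilde O(\nu^{k+1})$ and $U(g)\le\nu U(g_k)=\tilde O(\nu^{k+2})$. In particular, $\omega\le M(g)$ for large $\nu$. By (3),
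$$C_0(g_{k+1})\le C_0(g^*)=\tilde O(\nu^{k+1}).$$
Splitting the inputs according to the first copy of $g^*$ with value 0, if any, gives
$$U(g_{k+1})\le\nu U_1(g^*)+U_0(g^*)=\tilde O(\nu^{k+2}).$$
Each of the two compositions multiplies both $D$ and $M$ by $\nu$, which gives the remaining bounds. ∎

We can now prove the converse of Theorem 10. In the languages below, the data of both agents select one bit of a long string seen by agent 1. The generator finds the selected position with little memory. The agents must either communicate to narrow it down or store much of the string.

**Theorem 17.** For every $0<\delta<1$, there are $\alpha,\rho_0>0$ such that the following holds for all sufficiently large $N$ and all $\rho$ with
$$2^{-(\log N)^\alpha}\le\rho\le\rho_0 .$$
There is a plant and a controllable specification, both decomposable for two agents over seven events and both with generators of at most $N$ states, such that every network of rate at most $\rho$ achieving the specification has memory at least
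$$\frac{(\log N)^{2-\delta}}{\rho}.$$

*Proof.* Choose $k$ and $h$ so large that
$$\alpha=\frac1{(k+1)(h+4)}\quad\text{satisfies}\quad\big((2k+1)h-1\big)\alpha>2-\delta .$$
Constants below may depend on $k$ and $h$. Let $\nu=\lceil(\log N)^\alpha\rceil$, so that $\log(1/\rho)\le\nu$. Take $g=g_k$ from Lemma 16 and write $M=M(g)$ and $U=\max\{2,U(g)\}$. Let $\psi$ be the $h$-fold composition of $g$, viewed as a tree of $g$-gates. It has $M^h$ variables and $D(\psi)=\Omega(M^h)$.

*The address function.* For $r\ge1$, put $b=\lceil\gamma_0\log(4rM^h)\rceil$ and $\ell=\ell(r)=4rM^hb$. Split $x',y'\in\{0,1\}^\ell$ into blocks of $b$ bits. The inner products of corresponding blocks form $4r$ inputs of $\psi$. Let $\varphi(x',y')\in\{0,1\}^r$ be their address.

Consider the problem of naming any string of $\{0,1\}^r$ different from $\varphi(x',y')$. By Lemma 15 and lifting,
$$\text{this problem needs at least }\kappa\ell\text{ bits of communication,}\tag{4}$$
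where $0<\kappa\le1$ depends only on $k$ and $h$.

Put $\eta=4\gamma\rho\log(1/\rho)/\kappa$, and choose $\rho_0\le1/2$ so that $\eta\le1/16$ for all $\rho\le\rho_0$. Let $r$ be the largest integer with $2^r\le\ell(r)/\eta$, and let $m=2^r$. Since $\ell(r)$ is nondecreasing,
$$8\ell\le\frac{\ell}{2\eta}<m\le\frac\ell\eta .\tag{5}$$
From $1/\eta\le2^\nu$ we get $r=O(\nu)$ and $b=O(\log\nu)$. Moreover, for large $N$,
$$\frac m2>\frac{\ell}{4\eta}\ge\frac{\kappa\,\nu^{(2k+1)h-1}}{16\gamma\rho}\ge\frac{(\log N)^{2-\delta}}\rho .\tag{6}$$

*The specification.* Fix a partition of $\{0,1\}^M$ into subcubes on which $g$ is constant, each fixing at most $U$ variables. Given $(x',y')$, we assign a *name* to every node of the $4r$ copies of the tree $\psi$. The name of a leaf is its pair of blocks. The name of a gate consists of the subcube containing the values of its children, followed by the names of those children that the subcube fixes.

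By induction, a name determines the value of its node, and the inputs giving a node a particular name form a rectangle. Indeed, a gate has a given name exactly when the fixed children have the listed names, whatever the other children do. A subcube can be written with $2M$ bits, so names can be written with a common length $\lambda=O((M+b)U^h)$.

Let $H=\ell+m\le2m$, and let $\mathcal D$ contain all pairs. Write $x=(x',p)$, where the $m$ bits of $p$ are indexed by addresses, and let $y'$ be the first $\ell$ bits of $y$. A question consists of $4r$ names and a bit $\beta$, so $J=4r\lambda+1$. We allow $e$ exactly when these are the names of the $4r$ roots and $\beta=p_{\varphi(x',y')}$. The names define a rectangle and determine $\varphi$, so this condition is a rectangle, possibly empty, for each question. We have obtained a decomposable frame specification $K$.

A generator for $K$ evaluates the trees from left to right. It stores the position in the frame, the current blocks, the names of the finished children of the $h$ current gates, and the names of the finished roots. It then keeps the bit $p_\varphi$ while $p$ passes, and compares the question with the stored data. This takes
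$$O\big((hM+r)\lambda\big)=\tilde O\big(\nu^{4k+2+(k+1)h}\big)=\tilde O\big(\nu^{1/\alpha-2}\big)$$
bits. For large $N$, the generators of $K$ and of the plant therefore have at most $N$ states. The same estimate gives $J\le\nu^{(2k+1)h}\le H$.

*The lower bound.* By (6), it suffices to exclude a network of rate at most $\rho$ and memory at most $m/2$. Suppose that one exists. We have $\rho H\ge1$ by (6), so Lemma 13 applies. By (5), its protocol has length
$$\Gamma'\le2\gamma\rho m\log(1/\rho)=\kappa\eta m/2\le\kappa\ell/2 .$$
Set the last $m$ bits of $y$ to zero. Each transcript $\pi$ is produced by a rectangle $\mathcal A_\pi\times\mathcal B_\pi$ of inputs $((x',p),y')$.

Call a pair $(\pi,x')$ *full* if $\varphi(x',y')$ takes all $m$ values as $y'$ ranges over $\mathcal B_\pi$. Call $p$ *bad* if $(x',p)\in\mathcal A_\pi$ for some full pair $(\pi,x')$.

A full pair and the resulting state of agent 1 determine $p$. To see this, suppose that $(x',p)$ and $(x',\tilde p)$ lie in $\mathcal A_\pi$ and lead to the same state of agent 1. For each $y'\in\mathcal B_\pi$, the two runs end in the same pair of states, because the state of agent 2 depends only on $\pi$ and $y'$. Exactly one question makes $e$ legal in each run, and it must be the same question. Hence $p$ and $\tilde p$ agree at $\varphi(x',y')$. Since the pair is full, $p=\tilde p$.

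The number of bad strings is therefore at most $2^{\Gamma'+\ell+m/2}$, which is less than $2^m$ by (5). Fix a string $p$ that is not bad. On inputs $x'$ and $y'$, let the parties run the protocol with this $p$, obtaining a transcript $\pi$. The pair $(\pi,x')$ is not full, so Alice can announce an address that does not occur for any input in $\mathcal B_\pi$. This address differs from $\varphi(x',y')$.

The parties have used $\Gamma'+r\le\kappa\ell/2+r$ bits, which is less than $\kappa\ell$ for large $N$. This contradicts (4). ∎

## VI. Concluding remarks

We have shown that, for a fixed alphabet and hierarchy, decomposable prefix-closed languages can be achieved with a product of memory and communication rate of order $(\log N)^2$, and that the exponent cannot be lowered. In the worst case, the number of states of a local supervisor is exponential without messages. It is quasi-polynomial at every fixed positive rate, and it cannot be made polynomial at small constant rates.

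The factor $(\log N)^\delta$ between Theorems 10 and 17 remains. Our protocol also uses that an agent knows the observations of all coordinators above it, and we make no claim for architectures with overlapping groups.
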